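\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fdyn}{\texttt{FedDyn}}
\newcommand{\scaf}{\texttt{SCAFFOLD}}

\title{Round Complexity of Arbitrary Federated Protocols\\ under Averaged Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the number of communication rounds that high-dimensional federated
optimization requires when nothing is assumed about how clients compute their messages.
There are $N\ge2$ convex $L$-smooth local objectives on $\R^d$, their average is $\mu$-strongly
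convex and $\bar L$-smooth, and the server selects $s$ clients per round. Let $\kappa=L/\mu$ and
$\bk=\bar L/\mu$, with $2\le\bk\le\kappa\le N\bk$. We prove that every protocol reaching normalized
mean squared error $\epsilon\le1/64$ needs
\[
\Omega\Bigl(\frac Ns+\Bigl(\sqrt{\bk}+\frac{N}{s\log(1+\sqrt{N/\kappa})}\Bigr)\log\frac1\epsilon\Bigr)
\]
rounds. The bound holds for least squares if a message has at most $d^2/\mathrm{poly}$ bits, and for
general convex clients if it has at most $\exp(d/\mathrm{poly})$ bits, where $\mathrm{poly}$ is a
polynomial in $N$, $\bk$ and $\log(1/\epsilon)$. Local computation, downlink communication and the
client selection rule are unrestricted. For $\epsilon\le1/\bk$, a protocol that sends one rounded
gradient per message attains the bound up to a constant factor. For least squares with an even
number of fully participating clients and a similar limit on message length, no protocol improves
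on the Chebyshev contraction factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning, a server fits a model to data that remain with $N$ clients~\cite{fedavg}.
The server minimizes
\[
\bar f(x)=\frac1N\sum_{i=1}^Nf_i(x),
\]
where only client $i$ knows $f_i$. Communication proceeds in rounds, and only $s$ clients take part
in each. Since rounds are expensive, methods such as \scaf~\cite{scaffold} and \fdyn~\cite{feddyn}
spend additional local computation in the hope of saving them.

Dai and Yan~\cite{daiyan} analyzed these two methods under \emph{averaged strong convexity} (ASC),
which asks for convexity of each $f_i$ and strong convexity of $\bar f$ alone. They obtained
$\mathcal O((N/s+L/\mu)\log(1/\epsilon))$ rounds and noted the absence of a matching lower bound.
Their work leads to a basic question: how few rounds are possible under ASC?

The standard lower bounds answer this question only for restricted algorithms. They confine the
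messages to a span of gradient-like vectors~\cite{as15,scaman}, or let a client see its objective
only through gradient and proximal oracles~\cite{ws16,graph}. A federated client, however, owns its
data and can send any summary of them. The scarce resource is the length of the message.

Least squares shows the difficulty. If $f_i(x)=\frac12\|A_ix-b_i\|^2$, then one message with about
$d^2$ numbers describes $f_i$ completely, and every client has to speak only once. With $d$ numbers
per message, Chebyshev iteration takes about $\sqrt{\bk}\log(1/\epsilon)$ rounds, where $\bk$ is the
condition number of $\bar f$. Between these extremes lie sketches, compressed Hessians, and encodings
not yet invented. The standard bounds do not exclude that one of them, with $d^{1.9}$ or even
$\widetilde{\mathcal O}(d)$ bits per message, removes the factor $\sqrt{\bk}$.

We show that this is impossible in high dimension. Our contributions are the following.
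\begin{enumerate}
\item \textbf{Lower bounds for arbitrary protocols.}
We prove the bound in the abstract for all randomized protocols with adaptive client selection and
unlimited local computation (Theorem~\ref{thm:lower}). For least squares it tolerates
$d^2/\mathrm{poly}$ bits per message, and the exponent $2$ is optimal. For general convex clients it
tolerates $\exp(d/\mathrm{poly})$ bits.

\item \textbf{The exact contraction factor.}
For least squares with full participation, even $N$, and $d^2/\mathrm{poly}(N,\bk,R)$ bits per
message, the worst-case mean squared error after $R$ rounds is at least
$\frac18\bigl(\frac{\sqrt{\bk}-1}{\sqrt{\bk}+1}\bigr)^{2R}$ (Theorem~\ref{thm:sharp}).

\item \textbf{A matching protocol under ASC.}
A variance-reduced method built from known ingredients attains the first bound when
$\epsilon\le1/\bk$ (Theorem~\ref{thm:upper}). In high dimension the round complexity is therefore
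determined up to a constant factor, and it is the same under ASC as under local strong convexity.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the problem
and the communication model. Section~\ref{sec:theory} states the results and their consequences.
Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

The benefit of local work has been studied extensively. \texttt{ProxSkip}~\cite{proxskip} reaches an
accelerated number of rounds through local gradient steps, and \texttt{5GCS}~\cite{5gcs} does so with
client sampling. Minibatch \texttt{Point-SAGA}~\cite{pointsaga,condat}, which is equivalent to \fdyn,
needs $\mathcal O((N/s+\sqrt{N\kappa/s})\log(1/\epsilon))$ rounds for strongly convex clients. Other
methods exploit similarity between clients~\cite{dane} or transmit compressed Hessians~\cite{fednl}.
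For finite sums, \texttt{Katyusha}~\cite{katyusha} gives accelerated rates with minibatches, and
\texttt{Varag}~\cite{varag} needs strong convexity of the average only. Hannah et al.~\cite{hannah}
found that a factor $\log(N/\kappa)$ can be saved when $N\gg\kappa$. Our upper bound combines these
last three ideas.

The closest lower bounds are those of Arjevani and Shamir~\cite{as15}. They split Nesterov's chain
quadratic~\cite{nesterov} between two machines and prove an $\Omega(\sqrt\kappa\log(1/\epsilon))$ round
bound under a span assumption. Without that assumption, they prove an $\Omega(d^2)$ bound on message
length for a single round. Woodworth and Srebro~\cite{ws16} give independent chains to $N/2$ pairs of
components and obtain an $\Omega(N+\sqrt{N\kappa})$ bound for randomized algorithms with gradient and
proximal oracles. We use both arrangements. Later bounds for networks~\cite{scaman}, for parallel
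oracle graphs~\cite{graph} and under interpolation~\cite{novoselov} also rely on span or oracle models.
The bound in~\cite{hannah} for $N\gg\kappa$ concerns oblivious linear iterations.

A second line of work counts bits and makes no structural assumption. It begins with Tsitsiklis and
Luo~\cite{tl87} and includes~\cite{vww,korhonen,ghadiri}. These papers bound the total communication
rather than the number of rounds as a function of the condition number. Dagan et al.~\cite{dagan}
prove quadratic space bounds for streaming linear algebra, and Assadi et al.~\cite{akz} prove
multi-round bounds for exact linear programming in two dimensions in terms of the number of
constraints. We know of no earlier $\Omega(\sqrt\kappa)$ round bound that holds for all protocols with
messages long enough to carry a gradient.

Our argument descends from the round-by-round analysis of pointer chasing by Nisan and
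Wigderson~\cite{nw93}; see also Yehudayoff~\cite{yehudayoff}. For the discrete tables used below, the
information estimate is essentially theirs. Random rotations appear in communication complexity in,
for example,~\cite{klartag}. What we add is a version of pointer chasing for rotations in which errors
are measured by transportation distance, and an embedding of both versions into well-conditioned convex
problems.

\section{Preliminaries}\label{sec:prelim}

{\bf Notation.}
We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean norm. Logarithms are natural.
Relative entropy and mutual information are denoted by $\KL$ and $I$. For probability measures on a
metric space $(X,\rho)$, the transportation distance $W(P,P')$ is the infimum of $\E\rho(u,v)$ over all
couplings of $u\sim P$ and $v\sim P'$.

We consider $\min_{x\in\R^d}\bar f(x)$ with $N\ge2$ clients under three assumptions.

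\begin{assumption}[Smoothness]\label{ass:smooth}
Every $f_i$ is $L$-smooth, and $\bar f$ is $\bar L$-smooth.
\end{assumption}

\begin{assumption}[ASC]\label{ass:asc}
Every $f_i$ is convex, and $\bar f$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}[Normalization]\label{ass:norm}
The minimizer $x^*$ of $\bar f$ satisfies $\|x^*\|\le1$, and $\|\nabla f_i(0)\|\le NL$ for all $i$.
\end{assumption}

Such an instance is called \emph{admissible}. Put $\kappa=L/\mu$ and $\bk=\bar L/\mu$. Throughout,
\[
2\le\bk\le\kappa\le N\bk .
\]
The last two inequalities lose no generality, because the average of $L$-smooth functions is
$L$-smooth and each convex $f_i$ is $N\bar L$-smooth. The setting of~\cite{daiyan} is $\bk=\kappa$.
Assumption~\ref{ass:norm} fixes a scale, which is needed once messages have finitely many bits.

{\bf Protocols.}
A protocol has $R$ rounds and message length $B\ge1$. All parties share an unlimited random seed. The
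\emph{transcript} is the list of messages sent so far.
\begin{itemize}
\item In round $r$, the server chooses $S^r\subseteq[N]$ with $|S^r|\le s$ as a function of the seed
and the transcript of earlier rounds. Here $1\le s\le N$.
\item Each $i\in S^r$ sends $B$ bits. The message is an arbitrary measurable function of $f_i$, the
seed, and the transcript of earlier rounds.
\item After round $R$, the server outputs a function $\hat x$ of the seed and the transcript.
\end{itemize}
The \emph{error} of the protocol on an instance is $\E\|\hat x-x^*\|^2$.

\begin{remark}
A selected client knows its whole objective and everything the server has learned. Thus the model
allows exact local solves, control variates and unlimited broadcasts. Uniform client sampling is the
case in which $S^r$ depends on the seed alone. Some limit on precision is unavoidable, since a single
real number can encode all of $f_i$.
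\end{remark}

For $0<\epsilon<1$, define
\begin{equation}\label{eq:rate}
\Lambda=\sqrt{\bk}\,\log\frac1\epsilon,\qquad
\cR(\epsilon)=\frac Ns+\Bigl(\sqrt{\bk}+\frac{N}{s\log(1+\sqrt{N/\kappa})}\Bigr)\log\frac1\epsilon .
\end{equation}

\section{Round Complexity under Averaged Strong Convexity}\label{sec:theory}

Both lower bounds rest on one inequality for random maps $g:X\to X$, where $X$ is a set of unit vectors
in $\R^D$. Let $U$ be the uniform distribution on $X$ and $Q_0$ the law of $g$. We use two families,
each with a metric $\rho$ and a size parameter $m$.
\begin{itemize}
\item \textbf{Rotations.} $X$ is the unit sphere, $D\ge4$, $\rho(u,v)=\|u-v\|$, and $g$ is Haar
distributed on $SO(D)$. Here $m=D^2/16$.
\item \textbf{Tables.} $X$ has $M$ elements, $\rho(u,v)=2$ for $u\ne v$, and the values $g(u)$,
$u\in X$, are independent with law $U$. Here $m=M/2$.
\end{itemize}
For a distribution $Q$ on the maps of a family and $u\in X$, let $Qu$ be the law of $g(u)$ when
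$g\sim Q$. In both families $Q_0u=U$.

\begin{lemma}[Key Inequality for Random Maps]\label{lem:key}
In either family, for every distribution $P$ on $X$ and every distribution $Q$ on the maps,
\begin{equation}\label{eq:key}
\int W(Qu,U)\,dP(u)\le W(P,U)+\sqrt{\KL(Q\|Q_0)/m}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof strategy.}
We build objectives whose minimizer consists of multiples of the vectors $v_j=g_j(v_{j-1})$. The odd
and even maps belong to different clients. To send useful information about $v_{j+1}$, the owner of
$g_{j+1}$ must either know $v_j$ or describe a substantial part of $g_{j+1}$. The two terms on the right
of~\eqref{eq:key} measure these two options. Since the first term has coefficient exactly one, the
leaked information adds up along the chain and does not grow geometrically. Consequently a protocol
learns at most one new vector per round. Lemma~\ref{lem:key} is proved in Appendix~\ref{app:lemmas}.

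\subsection{Lower Bounds}

\begin{theorem}[Arbitrary protocols under ASC]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/64$, and consider a
protocol with $R$ rounds and message length $B$. Suppose one of two conditions holds.

\smallskip\noindent
\textbf{(i) Least squares.} We have $d\ge128N\Lambda^2\sqrt B$, and the error is at most $\epsilon$ on
every admissible instance of the form $f_i(x)=\frac12\|A_ix-b_i\|^2$.

\smallskip\noindent
\textbf{(ii) General convex clients.} We have $d\ge CN\bk\Lambda\log(N\Lambda B)$, and the error is at
most $\epsilon$ on every admissible instance.

\smallskip\noindent
Then $R\ge\cR(\epsilon)/240$. The conclusion remains true if the protocol is only required to succeed
when every $f_i$ is $\mu$-strongly convex.
\end{theorem}

\begin{theorem}[Exact contraction factor]\label{thm:sharp}
Let $N$ be even and $d\ge64(R+\lceil\sqrt{\bk}\rceil)^2\sqrt{NB}$. For every protocol with $R$ rounds
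and message length $B$, even with $s=N$, there is an admissible least-squares instance on which
\[
\E\|\hat x-x^*\|^2\ge\frac18\Bigl(\frac{\sqrt{\bk}-1}{\sqrt{\bk}+1}\Bigr)^{2R}.
\]
In this instance every $f_i$ is $\mu$-strongly convex and $\bar L$-smooth.
\end{theorem}

Both proofs are given in Appendix~\ref{app:lower}.

\smallskip
\noindent\textbf{Consequences of the lower bounds.}
\begin{itemize}
\item \textbf{A threshold at quadratic message length.}
For fixed $N$, $\bk$ and $\epsilon$, part (i) allows $B$ to be a constant multiple of $d^2$. With
$\widetilde{\mathcal O}(d^2)$ bits, each client can send its rounded normal equations, and
$\lceil N/s\rceil$ rounds suffice. Thus, as $d\to\infty$, messages of $d^{2-\delta}$ bits, for any fixed
$\delta>0$, save at most a constant factor in rounds over rounded gradients when $\epsilon\le1/\bk$.

\item \textbf{Beyond quadratics, Hessians do not help.}
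Part (ii) allows messages of any fixed polynomial length once $d$ is large. This includes full rounded
Hessians. The hard objectives are piecewise quadratic, so the result does not restrict methods that
assume a Lipschitz Hessian.

\item \textbf{Optimality of Chebyshev iteration.}
With exact gradients and full participation, Chebyshev iteration has squared error at most
$4\bigl(\frac{\sqrt{\bk}-1}{\sqrt{\bk}+1}\bigr)^{2R}$ on every admissible least-squares
instance~\cite{saad}. Theorem~\ref{thm:sharp} is within a factor $32$ of this.

\item \textbf{Similar clients.}
Take $\bar L=\mu+\delta$ with $\delta\ge\mu$ in Theorem~\ref{thm:sharp}. The local Hessians then differ
by at most $\delta$ in operator norm. Hence the $\Omega(\sqrt{\delta/\mu}\log(1/\epsilon))$ bound
of~\cite{as15} holds without the span assumption, under the dimension condition of the theorem.

\item \textbf{Streaming least squares.}
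One pass over the rows of $(A_1,b_1)$ and $(A_2,b_2)$ with $B$ bits of memory is simulated by two rounds
with $N=2$ and $s=1$. If $d\ge256\Lambda^2\sqrt B$, error $\epsilon\le1/64$ therefore requires
$\Omega(\sqrt{\bk}\log(1/\epsilon))$ passes.
\end{itemize}

\subsection{A Matching Protocol}

Algorithm~\ref{alg} is a minibatch method of \texttt{Katyusha} type~\cite{katyusha,varag}. Its epochs
are lengthened when $N\gg\kappa$, following~\cite{hannah}. Set
\[
\theta=\frac1{2\sqrt{\bk}},\qquad \alpha=1-\frac\theta2,\qquad \ell=\log\frac{6\bk}\epsilon,\qquad
t=\min\{\log(1+\sqrt{N/\kappa}),\ell\},
\]
\[
K=1+\Bigl\lceil\frac t{\log(1/\alpha)}\Bigr\rceil,\qquad
\beta=\frac{\theta/2}{\alpha^{-K}-1},\qquad
b=\Bigl\lceil\frac{2L}{\beta\bar L}\Bigr\rceil,\qquad \zeta=\frac{\mu\epsilon}{24}.
\]
The symbol $\widetilde\nabla f_i$ denotes $\nabla f_i$ rounded to a fixed $(\zeta/3)$-net of the ball of
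radius $2NL$. A request to $b$ clients is served in $\lceil b/s\rceil$ rounds.

\begin{algorithm}[ht]
\caption{Accelerated protocol with rounded gradients}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Server:} initialize $w=y_0=z_0=0$.
\For{$\lceil\ell/t\rceil$ epochs}
\State Collect $\widetilde\nabla f_i(w)$ from all clients, and let $h$ be their average.
\For{$k=0$ \textbf{to} $K-1$}
\State $x_k=\theta z_k+\beta w+(1-\theta-\beta)y_k$.
\State Draw $i_1,\dots,i_b$ independently and uniformly from $[N]$, and collect
$\widetilde\nabla f_{i_a}(x_k)$.
\State $g_k=h+\frac1b\sum_{a=1}^b\bigl(\widetilde\nabla f_{i_a}(x_k)-\widetilde\nabla f_{i_a}(w)\bigr)$.
\State $z_{k+1}=\arg\min_{\|u\|\le1}\bigl\{\theta\langle g_k,u\rangle
+\frac{\theta\mu}2\|u-x_k\|^2+\frac{(1-\theta)\mu}2\|u-z_k\|^2\bigr\}$.
\State $y_{k+1}=x_k+\theta(z_{k+1}-z_k)$.
\EndFor
\State Replace $w$ by the average of $y_0,\dots,y_{K-1}$ with weights proportional to $\alpha^{K-1-k}$.
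\State Replace $(y_0,z_0)$ by $(y_K,z_K)$.
\EndFor
\State Output $\hat x=z_0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Algorithm~\ref{alg} under ASC]\label{thm:upper}
Let $0<\epsilon\le1/64$. In every dimension, Algorithm~\ref{alg} has error at most $\epsilon$ on all
admissible instances. It uses $\mathcal O(\cR(\epsilon/\bk))$ rounds and messages of
$\mathcal O(d\log(N\kappa/\epsilon))$ bits.
\end{theorem}

The proof is given in Appendix~\ref{app:upper}.

\smallskip
\noindent\textbf{Consequences of the matching bounds.}
Suppose $\epsilon\le\min\{1/64,1/\bk\}$. Let $B$ be at least the message length of
Algorithm~\ref{alg}, and let $d$ satisfy one of the conditions of Theorem~\ref{thm:lower}. For the
corresponding class of instances, the optimal number of rounds is $\Theta(\cR(\epsilon))$.
\begin{itemize}
\item \textbf{Ill-conditioned clients.} If $\kappa\ge N$, it is
$\Theta\bigl((\sqrt{\bk}+\sqrt{N\kappa}/s)\log(1/\epsilon)\bigr)$.
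\item \textbf{Many clients.} If $\kappa\le N$, it is
$\Theta\bigl(\frac Ns+\bigl(\sqrt{\bk}+\frac N{s\log(1+N/\kappa)}\bigr)\log\frac1\epsilon\bigr)$.
\item \textbf{ASC has no extra cost.} The upper bound uses only ASC, whereas the lower bound uses
strongly convex clients. The two classes have the same complexity.
\end{itemize}

\begin{remark}
Theorem~\ref{thm:lower} applies in particular to the uniform sampling used in~\cite{daiyan}. In that
model Algorithm~\ref{alg} loses only a logarithmic factor. Indeed, $\lceil b/s\rceil$ independent
uniform sets of size $s$ give an unbiased estimator with no larger variance than $b$ independent draws.
With $J$ epochs, waiting $\lceil\frac Ns\log(NJ/\epsilon)\rceil$ rounds in each epoch collects all
gradients at $w$, except with total probability $\epsilon$. On that event the server outputs $0$, so the
error is at most $2\epsilon$.

For strongly convex clients and $\bk=\kappa$, the factor $N/s+\sqrt{N\kappa/s}$ in the rate
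of~\cite{condat} is thus optimal among all protocols covered by Theorem~\ref{thm:lower} when $s=N$, and
when $s=1$ and $\kappa\ge N$. We make no new claim about the rate of \fdyn{} itself under ASC.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

In high dimension and at small error, the round complexity of federated optimization under ASC is
$\Theta(\cR(\epsilon))$, whatever the clients compute. This holds for message lengths from one rounded
gradient up to almost $d^2$ bits for least squares, and up to exponentially many bits for general convex
clients. Two questions remain. The polynomial factors in our dimension conditions have not been
optimized, and the exact trade-off between rounds and bits is unknown. Also, our instances need $d$
larger than $N$, so the complexity of arbitrary protocols with many clients and a small model is not
settled here.

\appendix

\section{Preliminary Lemmas}\label{app:lemmas}

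We use one standard concentration result. The group $SO(D)$ with the Hilbert--Schmidt metric has Ricci
curvature $(D-2)/4$. The Bakry--\'Emery criterion and Herbst's argument then give the following bound;
see~\cite[Section~4.4 and Appendix~F]{agz} or~\cite[Chapter~5]{meckes}.

\begin{lemma}[Concentration on $SO(D)$]\label{lem:conc}
Let $D\ge3$ and let $g$ be Haar distributed on $SO(D)$. If $F$ is $1$-Lipschitz for the Frobenius norm,
then $\E e^{a(F(g)-\E F(g))}\le e^{2a^2/(D-2)}$ for all $a\in\R$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\psi(u)=W(Qu,U)$. Every map in either family is $1$-Lipschitz for $\rho$, so
\[
|\psi(u)-\psi(v)|\le W(Qu,Qv)\le\E_{g\sim Q}\,\rho(g(u),g(v))\le\rho(u,v).
\]
Hence $\int\psi\,dP\le W(P,U)+\int\psi\,dU$. It remains to show $\int\psi\,dU\le\sqrt{H/m}$, where
$H=\KL(Q\|Q_0)$.

\textbf{Rotations.} We use the argument of Bobkov and G\"otze~\cite{bg}. For $F$ as in
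Lemma~\ref{lem:conc} and $a>0$, the variational formula for relative entropy gives
\[
a\,(\E_QF-\E_{Q_0}F)\le H+\frac{2a^2}{D-2}.
\]
Optimize over $a$ and apply Kantorovich duality. This yields a coupling of $g\sim Q$ and $g'\sim Q_0$
with $\E\|g-g'\|_F\le\sqrt{8H/(D-2)}$. For every $u$, the vector $g'u$ has law $U$, so
$\psi(u)\le\E\|(g-g')u\|$. Moreover $\int\|Au\|^2dU(u)=\|A\|_F^2/D$ for every matrix $A$. Therefore
\[
\int\psi\,dU\le\frac{\E\|g-g'\|_F}{\sqrt D}\le\sqrt{\frac{8H}{D(D-2)}}\le\sqrt{\frac{16H}{D^2}} .
\]

\textbf{Tables.} Here $W$ is twice the total variation distance, so Pinsker's inequality gives
$\psi(u)\le\sqrt{2\KL(Qu\|U)}$. Since $Q_0$ is a product measure, $\sum_u\KL(Qu\|U)\le H$. By
Cauchy--Schwarz, $\frac1M\sum_u\psi(u)\le\sqrt{2H/M}$.
\end{proof}

\begin{lemma}[Nearly orthogonal vectors]\label{lem:code}
If $M\ge2$, $0<\eta<1$ and $D\ge4\eta^{-2}\log M$, then $\R^D$ contains $M$ unit vectors whose pairwise
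inner products are at most $\eta$ in absolute value.
\end{lemma}

\begin{proof}
Choose the vectors independently and uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, a
given pair fails with probability at most $2e^{-D\eta^2/2}\le2M^{-2}$. There are fewer than $M^2/2$
pairs.
\end{proof}

\section{Lower Bounds under ASC}\label{app:lower}

{\bf The random instance.}
Fix integers $1\le n\le N/2$ and $T\ge1$ and a number $\lambda>0$. Put $\chi=1$ for rotations and
$\chi=1/2$ for tables. Define $\gamma>0$ and $q\in(0,1)$ by
\begin{equation}\label{eq:q}
\gamma^2=\frac\mu{\chi\lambda}=\frac{(1-q)^2}q .
\end{equation}
Then $q^{-1/2}-q^{1/2}=\gamma$, so $q^{-1/2}\le1+\gamma$. It follows that
\begin{equation}\label{eq:qbounds}
\frac\gamma{1+\gamma}\le1-q\le\log\frac1q\le2\log(1+\gamma).
\end{equation}
For tables, we take $M\ge128$ and let $X$ be a set as in Lemma~\ref{lem:code} with $\eta=(1-q)/128$.
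In both families the mean of $U$ has norm at most $1/8$: it is zero for rotations, and its squared norm
is at most $\eta+1/M$ for tables.

Assume $nTD\le d$. We split $nTD$ of the coordinates of $x$ into $n$ \emph{chains}, each with $T$ blocks
in $\R^D$. Let $\xi_j=\xi_0q^j$, where $\xi_0>0$ is chosen so that $n\sum_{j=1}^T\xi_j^2=1$, and put
$\pi_j=\chi(1-q)\xi_{j-1}$. We describe one chain and omit its index $c\in[n]$ when possible.

Draw $g_1,\dots,g_T$ independently from $Q_0$, and independently for different chains. Fix $v_0\in X$
and set $v_j=g_j(v_{j-1})$. The blocks of the chain are $x_1,\dots,x_T$, and $x_0=\xi_0v_0$ is a
constant. For $j\in[T]$, define the closed convex set
\[
C_j=\begin{cases}
\{(y,z):z=g_jy\}&\text{for rotations},\\
\{(y,z):\langle u,y\rangle-\langle g_j(u),z\rangle\le\pi_j\text{ for all }u\in X\}&\text{for tables}.
\end{cases}
\]
The \emph{links} of the chain are
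\[
h_j(x)=\tfrac12\operatorname{dist}^2\bigl((x_{j-1},x_j),C_j\bigr)\quad(j\in[T]),\qquad
h_{T+1}(x)=\tfrac14\chi(1-q)\|x_T\|^2 .
\]
Each link is convex and $1$-smooth. For rotations, $h_j=\frac14\|x_j-g_jx_{j-1}\|^2$ for $j\in[T]$.

Form $2n$ disjoint \emph{teams} of $k=\lfloor N/(2n)\rfloor$ clients, two teams for each chain. One team
owns the odd links of its chain, and the other owns the even links. Set
\[
f_i(x)=\frac\mu2\|x\|^2+\frac{2\lambda N}k\sum_{\text{links $h$ owned by the team of }i}h(x).
\]
The sum is empty for a client in no team. Thus
$\bar f=\frac\mu2\|x\|^2+2\lambda\sum_{c=1}^n\sum_{j=1}^{T+1}h_{c,j}$. For rotations, every $f_i$ is a
least-squares objective.

\begin{lemma}\label{lem:instance}
Every $f_i$ is $\mu$-strongly convex and $(\mu+2\lambda N/k)$-smooth, and $\bar f$ is
$(\mu+4\lambda)$-smooth. The minimizer has blocks $x^*_{c,j}=\xi_jv_{c,j}$ and is zero elsewhere. In
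particular, the instance is admissible if $\mu+2\lambda N/k\le L$ and $\mu+4\lambda\le\bar L$.
\end{lemma}

\begin{proof}
Links of the same parity depend on disjoint blocks, and so do different chains. This gives the
smoothness constants.

Let $x^*$ be the stated point. We claim that, for $j\in[T]$, the gradient of
$\frac12\operatorname{dist}^2(\cdot,C_j)$ at $(\xi_{j-1}v_{j-1},\xi_jv_j)$ is
$\frac{\pi_j}2(v_{j-1},-v_j)$. For rotations this follows from the explicit formula. For tables,
$\xi_{j-1}-\xi_j=2\pi_j$, so the constraint indexed by $u=v_{j-1}$ is violated by exactly $\pi_j$. The
projection onto that half-space is
\[
(y,z)=\bigl((\xi_{j-1}-\pi_j/2)v_{j-1},\ (\xi_j+\pi_j/2)v_j\bigr).
\]
Both coefficients are nonnegative. For $u\ne v_{j-1}$ we have $\langle u,v_{j-1}\rangle\le\eta$ and
$\langle g_j(u),v_j\rangle\ge-\eta$. Hence
\[
\langle u,y\rangle-\langle g_j(u),z\rangle\le\eta(\xi_{j-1}+\xi_j)\le2\eta\xi_{j-1}\le\pi_j .
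\]
So $(y,z)$ lies in $C_j$ and is the projection onto $C_j$, which proves the claim.

The gradient of $h_{T+1}$ at $x^*$ is $\frac{\pi_{T+1}}2v_T$. By~\eqref{eq:q}, block $j$ of
$\nabla\bar f(x^*)$ is therefore
\[
(\mu\xi_j-\lambda\pi_j+\lambda\pi_{j+1})v_j=\bigl(\mu q-\chi\lambda(1-q)^2\bigr)\xi_{j-1}v_j=0 .
\]
Thus $x^*$ is the minimizer, and $\|x^*\|=1$. At $x=0$, only the first links can have nonzero gradients,
and these lie in different chains. Hence
$\|\nabla f_i(0)\|\le\frac Nk\|\nabla\bar f(0)\|\le N(\mu+4\lambda)$, which is at most $NL$ under the
stated conditions.
\end{proof}

{\bf Notation for the Progress of a Protocol.}
Fix the seed, so that the protocol is deterministic. Its full transcript $\Pi$ then takes at most
$2^{sRB}$ values. For the analysis, append $T$ rounds in which all clients are selected and send empty
messages. For each chain, let $\tau_0=0$, and let $\tau_j$ be the first round after $\tau_{j-1}$ in
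which a member of the team owning link $j$ is selected. Let $\Pi_j$ be the transcript of the rounds
before $\tau_j$, and define
\[
H_j=(\Pi_j,g_1,\dots,g_{j-1}),\qquad P_j=\text{the conditional law of $v_j$ given }H_j .
\]

\begin{lemma}[The next vector stays hidden]\label{lem:hidden}
For every $j\in[T]$,
\[
\frac1n\sum_{c=1}^n\E\,W(P_{c,j},U)\le\sqrt{\frac{TsRB}{nm}} .
\]
\end{lemma}

\begin{proof}
\textbf{Conditional independence.}
Call the maps owned by a team its input. Consider a record consisting of all messages before some round
$r$ and possibly some messages of round $r$. Selections depend only on earlier rounds. Each message
depends only on earlier rounds and on the input of the sender's team. The inputs that produce the record
therefore form a product set, with one factor per team. A team's factor consists of the inputs for which
its members would send their recorded messages.

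The inputs are independent a priori. Given the record, they remain independent, and each has its prior
law restricted to its factor. The same holds after conditioning on some of the individual maps. In
particular:
\begin{quote}
$(\ast)$ The conditional law of a team's input does not change if we extend the record by messages of
clients outside the team, or if we condition on a map of another team.
\end{quote}
Whether $\tau_j=r$ is decided by the rounds before $r$. So $(\ast)$ applies to the records $\Pi_j$,
although their lengths are random.

\textbf{One step along a chain.}
The team owning $g_1$ sends nothing before round $\tau_1$. Hence $P_1=Q_0v_0=U$.

Now let $1\le j<T$. Let $\mathsf A$ be the team owning $g_j$ and $\mathsf A'$ the team owning $g_{j+1}$.
Obtain $H_j'$ from $H_j$ by adding the messages that $\mathsf A'$ sends in round $\tau_j$, if any. Let
$Q$ be the conditional law of $g_{j+1}$ given $H_j'$. We apply $(\ast)$ twice.

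First, $H_j'$ adds no message of $\mathsf A$ to $H_j$, and $v_{j-1}$ is determined by $H_j$. So the
conditional law of $v_j=g_j(v_{j-1})$ given $H_j'$ is still $P_j$.

Second, $\mathsf A'$ sends nothing strictly between rounds $\tau_j$ and $\tau_{j+1}$. Thus $H_{j+1}$
adds to $H_j'$ only messages of clients outside $\mathsf A'$ and the map $g_j$ of $\mathsf A$. So the
conditional law of $g_{j+1}$ given $H_{j+1}$ is still $Q$. Since $H_{j+1}$ determines $v_j$, we get
$P_{j+1}=Qv_j$.

Combining these facts with Lemma~\ref{lem:key} gives
\[
\E\bigl[W(P_{j+1},U)\mid H_j'\bigr]=\int W(Qu,U)\,dP_j(u)\le W(P_j,U)+\sqrt{\KL(Q\|Q_0)/m}.
\]
The variable $H_j'$ is a function of $(\Pi,g_1,\dots,g_j)$, and $g_{j+1}$ is independent of
$g_1,\dots,g_j$. Hence
\[
\E\,\KL(Q\|Q_0)=I(g_{j+1};H_j')\le I(g_{j+1};\Pi\mid g_1,\dots,g_j)=:I_{j+1}.
\]
Jensen's inequality and induction now give $\E\,W(P_j,U)\le\sum_{l=2}^j\sqrt{I_l/m}$.

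\textbf{The information budget.}
Let $G_c$ be the collection of maps of chain $c$. By the chain rule and the independence of the $G_c$,
\[
\sum_{c=1}^n\sum_{l=2}^TI_{c,l}\le\sum_{c=1}^nI(G_c;\Pi)\le I(G_1,\dots,G_n;\Pi)\le sRB .
\]
Apply Cauchy--Schwarz to the at most $nT$ terms $\sqrt{I_{c,l}/m}$ and divide by $n$.
\end{proof}

\begin{lemma}[Error on the random instance]\label{lem:error}
Let $0\le p<T$ be an integer with $q^{2(T-p)}\le1/2$. Suppose that $64TsRB\le nm$, and that either
$R\le p$ or $sR<n(p+1)/2$. Then the error of the protocol, averaged over the random instance, is at
least $q^{2p}/8$.
\end{lemma}

\begin{proof}
It suffices to prove the bound for each fixed seed. Let $\mathcal E_c$ be the event $\tau_{c,p+1}>R$.
If $R\le p$, all these events occur. In general, the failure of $\mathcal E_c$ requires at least $p+1$
selections of clients from the teams of chain $c$ in the first $R$ rounds. There are at most $sR$
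selections in total. Under either hypothesis, at least $n/2$ of the events $\mathcal E_c$ therefore
occur.

Fix $j$ with $p<j\le T$, and let $\bar v_{c,j}=\E[v_{c,j}\mid H_{c,j}]$. Since $\rho$ dominates the
Euclidean distance,
\[
\|\bar v_{c,j}\|^2\le\|\bar v_{c,j}\|\le\tfrac18+W(P_{c,j},U).
\]
The event $\mathcal E_c$ is determined by $H_{c,j}$. On this event $H_{c,j}$ contains the whole
transcript and thus determines $\hat x$. The conditional mean squared error of block $(c,j)$ is then at
least the conditional variance $\xi_j^2(1-\|\bar v_{c,j}\|^2)$. By Lemma~\ref{lem:hidden},
\[
\sum_{c=1}^n\E\|\hat x_{c,j}-\xi_jv_{c,j}\|^2
\ge\xi_j^2\Bigl(\frac n2-\sum_{c=1}^n\E\|\bar v_{c,j}\|^2\Bigr)
\ge\xi_j^2\Bigl(\frac n2-\frac n8-\frac n8\Bigr).
\]
Summing over $j$ and using $n\sum_{j=1}^T\xi_j^2=1$, we obtain
\[
\E\|\hat x-x^*\|^2\ge\frac14\cdot\frac{q^{2p}-q^{2T}}{1-q^{2T}}\ge\frac{q^{2p}}8 .\qedhere
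\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use rotations for part (i) and tables for part (ii). In each part we make two choices of
$(n,\lambda)$:
\[
\text{(a)}\quad n=1,\ \ \lambda=\frac{\bar L}{12};\qquad\qquad
\text{(b)}\quad n=\Bigl\lfloor\frac N2\Bigr\rfloor,\ \ \lambda=\frac L{8N}.
\]
In (a) we have $k\ge N/3$, and in (b) we have $k=1$. Since $2\mu\le\bar L\le L\le N\bar L$, both choices
are admissible by Lemma~\ref{lem:instance}. By~\eqref{eq:q}, we have $\gamma\le\sqrt{24/\bk}$ in (a),
$\gamma\le4\sqrt{N/\kappa}$ in (b), and $1/\gamma\le\sqrt{\bk/8}$ in both.

\textbf{Length of the chains.}
Let $p\ge0$ be the largest integer with $q^{2p}>8\epsilon$, and set $T=2(p+1)$. Then
$q^{2(p+1)}\le8\epsilon\le\sqrt\epsilon\le1/8$. Hence $q^{2(T-p)}\le1/2$ and
\begin{equation}\label{eq:p}
p+1\ge\frac{\log(1/\epsilon)}{4\log(1/q)}\ge\frac{\log(1/\epsilon)}{8\log(1+\gamma)} .
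\end{equation}
In the other direction, \eqref{eq:qbounds}, $\log(1/\epsilon)>4$ and $\bk\ge2$ give
\[
T\le2+\frac{\log(1/\epsilon)}{\log(1/q)}\le\Bigl(\frac32+\sqrt{\bk/8}\Bigr)\log\frac1\epsilon\le2\Lambda .
\]

\textbf{Size of the blocks.}
We choose $D$ so that $nTD\le d$ and
\begin{equation}\label{eq:m}
m\ge32\,\frac Nn\,T^2B .
\end{equation}
For rotations, take $D=\lfloor d/(nT)\rfloor$. The hypothesis in (i) gives $D\ge4$ and
$m\ge d^2/(64n^2T^2)$. It also gives $d^2\ge2^{14}N^2\Lambda^4B\ge2048NnT^4B$, which proves~\eqref{eq:m}.
For tables, take $M=64NT^2B$ and $D=\lceil4\eta^{-2}\log M\rceil$. Then~\eqref{eq:m} holds. Since
$1/(1-q)\le1+1/\gamma\le2\sqrt{\bk}$, we have $nTD=\mathcal O(N\Lambda\bk\log(N\Lambda B))$, which is at
most $d$ for a suitable $C$.

\textbf{Number of rounds.}
Suppose that $R\le p$ in (a), or that $sR<n(p+1)/2$ in (b). In either case $sR\le NT/2$,
so~\eqref{eq:m} gives $64TsRB\le nm$. Lemma~\ref{lem:error} then gives an average error of at least
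$q^{2p}/8>\epsilon$, a contradiction.

Thus (a) yields $R\ge p+1$, and (b) yields $R\ge n(p+1)/(2s)\ge N(p+1)/(6s)$, each with its own $p$.
Insert~\eqref{eq:p}, using $\log(1+\gamma)\le\gamma$ in (a) and $\log(1+4y)\le4\log(1+y)$ in (b). This
gives
\[
R\ge\frac{\sqrt{\bk}}{40}\log\frac1\epsilon,\qquad
R\ge\frac N{6s},\qquad
R\ge\frac{N\log(1/\epsilon)}{192\,s\log(1+\sqrt{N/\kappa})} .
\]
Therefore $\cR(\epsilon)\le(40+6+192)R\le240R$. All instances used have $\mu$-strongly convex clients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Use rotations with $n=1$, $k=N/2$ and $\lambda=(\bar L-\mu)/4$. By Lemma~\ref{lem:instance}, every $f_i$
is $\mu$-strongly convex and $\bar L$-smooth, and the instance is admissible. Equation~\eqref{eq:q} gives
$q=(\sqrt{\bk}-1)/(\sqrt{\bk}+1)$.

Set $p=R$, $T=R+\lceil\sqrt{\bk}\rceil$ and $D=\lfloor d/T\rfloor\ge4$. Since
$\log(1/q)\ge2/\sqrt{\bk}$, we have $q^{2(T-p)}\le e^{-4}$. Moreover,
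$m\ge d^2/(64T^2)\ge64T^2NB\ge64TsRB$. By Lemma~\ref{lem:error} the average error is at least
$q^{2R}/8$, so some instance has at least this error.
\end{proof}

\section{Convergence of Algorithm~\ref{alg} under ASC}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\theta\le1/2$ and $K\ge2$. Since $\alpha^{-K}-1\ge K\theta/2$, also $\beta\le1/2$. Hence all
iterates are convex combinations of points in the unit ball. On this ball $\|\nabla f_i\|\le2NL$. The net
can be chosen with at most $(1+12NL/\zeta)^d$ points, which gives the stated message length.

\textbf{One step.}
Write $\delta(x)=\bar f(x)-\bar f(x^*)$ and $Z(z)=\frac\mu2\|z-x^*\|^2$. We drop the index $k$ and mark
the next iterates by $+$. The objective defining $z^+$ is $\mu$-strongly convex and $x^*$ is feasible, so
\[
\theta\langle g,z^+-x^*\rangle+\frac{(1-\theta)\mu}2\|z^+-z\|^2+Z(z^+)
\le\frac{\theta\mu}2\|x-x^*\|^2+(1-\theta)Z(z).
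\]
Smoothness of $\bar f$ and Young's inequality give
\[
\bar f(y^+)\le\bar f(x)+\theta\langle g,z^+-z\rangle+\frac{\|g-\nabla\bar f(x)\|^2}{2\bar L}
+\bar L\theta^2\|z^+-z\|^2 .
\]
Since $\bar L\theta^2=\mu/4\le(1-\theta)\mu/2$, the sum of these inequalities yields
\begin{equation}\label{eq:step}
\bar f(y^+)+Z(z^+)\le\bar f(x)+\theta\langle g,x^*-z\rangle+\frac{\theta\mu}2\|x-x^*\|^2
+(1-\theta)Z(z)+\frac{\|g-\nabla\bar f(x)\|^2}{2\bar L}.
\end{equation}

Let $g^\circ$ be the estimator formed from unrounded gradients. It is unbiased, and
$\|g-g^\circ\|\le\zeta$. Put $\Delta=\bar f(w)-\bar f(x)-\langle\nabla\bar f(x),w-x\rangle$. Convexity
and $L$-smoothness of the $f_i$ give, conditionally on the past,
\[
\E\|g^\circ-\nabla\bar f(x)\|^2\le\frac1{bN}\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(w)\|^2
\le\frac{2L}b\Delta\le\beta\bar L\Delta .
\]
As $\zeta\le\theta\bar L$, the last term of~\eqref{eq:step} has expectation at most
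$\beta\Delta+\theta\zeta$. Replacing $g$ by $g^\circ$ in the inner product costs at most $2\theta\zeta$.
Next,
\[
\theta(x^*-z)=\theta(x^*-x)+\beta(w-x)+(1-\theta-\beta)(y-x).
\]
Use strong convexity of $\bar f$ for the first term, the definition of $\Delta$ for the second, and
convexity for the third. The terms $\beta\Delta$ cancel, and we obtain
\[
\E[\delta(y^+)+Z(z^+)]\le(1-\theta-\beta)\delta(y)+(1-\theta)Z(z)+\beta\delta(w)+3\theta\zeta .
\]

\textbf{One epoch.}
Let $V_k=\E[\delta(y_k)+Z(z_k)]$. The last bound implies
\[
V_{k+1}+(\beta+\theta/2)\E\delta(y_k)\le\alpha V_k+\beta\E\delta(w)+3\theta\zeta .
\]
Multiply by $\alpha^{K-1-k}$ and sum over $k$. The weights add up to $\Sigma=2(1-\alpha^K)/\theta$, and
the choice of $\beta$ gives $\beta\Sigma=\alpha^K$ and $(\beta+\theta/2)\Sigma=1$. If $w^+$ is the next
value of $w$, convexity gives
\[
V_K+\E\delta(w^+)\le\alpha^K\bigl(V_0+\E\delta(w)\bigr)+6\zeta(1-\alpha^K).
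\]
Initially $V_0+\delta(w)\le\frac32\bar L$. Also $\alpha^K\le e^{-t}$. After $\lceil\ell/t\rceil$ epochs,
\[
\E\|\hat x-x^*\|^2\le3\bk e^{-\ell}+12\zeta/\mu=\epsilon .
\]

\textbf{Number of rounds.}
Let $\omega=\log(1/\alpha)\in[\theta/2,\theta]$. From $\kappa\le N\bk$ we get
$t\ge\log(1+2\theta)\ge\omega$. Hence $K\omega\le t+2\omega\le3t$, so $K\le12t\sqrt{\bk}$. Furthermore,
\[
\alpha^{-K}-1\le e^{2\omega}(e^t-1)+(e^\omega+1)(e^\omega-1)\le6(e^t-1)\le6\sqrt{N/\kappa}.
\]
Thus $1/\beta\le24\sqrt{\bk N/\kappa}$. Since $t\le\sqrt{N/\kappa}$, it follows that
$K(b-1)\le576\,t\sqrt{N\kappa}\le576N$. An epoch therefore takes
\[
\lceil N/s\rceil+K\lceil b/s\rceil\le\frac{2N}s+K+\frac{K(b-1)}s=\mathcal O\Bigl(\frac Ns+t\sqrt{\bk}\Bigr)
\]
rounds. There are at most $2\ell/t$ epochs, and $\ell/t\le1+\ell/\log(1+\sqrt{N/\kappa})$. The total is
$\mathcal O(\cR(\epsilon/\bk))$.
\end{proof}

\begin{thebibliography}{99}\small
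\bibitem{fedavg} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, A.~T. Suresh.
SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
\bibitem{feddyn} D.~A.~E. Acar, Y.~Zhao, R.~Matas, M.~Mattina, P.~Whatmough, V.~Saligrama.
Federated learning based on dynamic regularization. ICLR, 2021.
\bibitem{daiyan} S.~Dai, M.~Yan. Federated optimization under averaged strong convexity assumption.
arXiv:2611.39302, 2026.
\bibitem{as15} Y.~Arjevani, O.~Shamir. Communication complexity of distributed convex learning and
optimization. NeurIPS, 2015.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, L.~Massouli\'e. Optimal algorithms for smooth
and strongly convex distributed optimization in networks. ICML, 2017.
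\bibitem{ws16} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing composite objectives.
NeurIPS, 2016.
\bibitem{graph} B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, N.~Srebro. Graph oracle models, lower
bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.
\bibitem{proxskip} K.~Mishchenko, G.~Malinovsky, S.~Stich, P.~Richt\'arik. ProxSkip: Yes! Local gradient
steps provably lead to communication acceleration! Finally! ICML, 2022.
\bibitem{5gcs} M.~Grudzie\'n, G.~Malinovsky, P.~Richt\'arik. Can 5th generation local training methods
support client sampling? Yes! AISTATS, 2023.
\bibitem{pointsaga} A.~Defazio. A simple practical accelerated method for finite sums. NeurIPS, 2016.
\bibitem{condat} L.~Condat, P.~Richt\'arik. A simple linear convergence analysis of the Point-SAGA
algorithm. arXiv:2405.19951, 2024.
\bibitem{dane} O.~Shamir, N.~Srebro, T.~Zhang. Communication-efficient distributed optimization using an
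approximate Newton-type method. ICML, 2014.
\bibitem{fednl} M.~Safaryan, R.~Islamov, X.~Qian, P.~Richt\'arik. FedNL: Making Newton-type methods
applicable to federated learning. ICML, 2022.
\bibitem{katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods.
J. Mach. Learn. Res. 18, 2018.
\bibitem{varag} G.~Lan, Z.~Li, Y.~Zhou. A unified variance-reduced accelerated gradient method for convex
optimization. NeurIPS, 2019.
\bibitem{hannah} R.~Hannah, Y.~Liu, D.~O'Connor, W.~Yin. Breaking the span assumption yields fast
finite-sum minimization. NeurIPS, 2018.
\bibitem{nesterov} Y.~Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
\bibitem{novoselov} K.~Novoselov, Y.~Dorn, D.~Dvinskikh, A.~Gasnikov. The minimax complexity of federated
optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
\bibitem{tl87} J.~N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization.
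J. Complexity 3, 1987.
\bibitem{vww} S.~Vempala, R.~Wang, D.~Woodruff. The communication complexity of optimization. SODA, 2020.
\bibitem{korhonen} J.~H. Korhonen, D.~Alistarh. Towards tight communication lower bounds for distributed
optimisation. NeurIPS, 2021.
\bibitem{ghadiri} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff, G.~Ye. Improving the
bit complexity of communication for distributed convex optimization. STOC, 2024.
\bibitem{dagan} Y.~Dagan, G.~Kur, O.~Shamir. Space lower bounds for linear prediction in the streaming
model. COLT, 2019.
\bibitem{akz} S.~Assadi, N.~Karpov, Q.~Zhang. Distributed and streaming linear programming in low
dimensions. PODS, 2019.
\bibitem{nw93} N.~Nisan, A.~Wigderson. Rounds in communication complexity revisited. SIAM J. Comput. 22,
1993.
\bibitem{yehudayoff} A.~Yehudayoff. Pointer chasing via triangular discrimination. Combin. Probab.
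Comput. 29, 2020.
\bibitem{klartag} B.~Klartag, O.~Regev. Quantum one-way communication can be exponentially stronger than
classical communication. STOC, 2011.
\bibitem{saad} Y.~Saad. Iterative Methods for Sparse Linear Systems, 2nd ed. SIAM, 2003.
\bibitem{agz} G.~Anderson, A.~Guionnet, O.~Zeitouni. An Introduction to Random Matrices. Cambridge
University Press, 2010.
\bibitem{meckes} E.~Meckes. The Random Matrix Theory of the Classical Compact Groups. Cambridge
University Press, 2019.
\bibitem{bg} S.~Bobkov, F.~G\"otze. Exponential integrability and transportation cost related to
logarithmic Sobolev inequalities. J. Funct. Anal. 163, 1999.
\end{thebibliography}

\end{document}
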